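\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fn}{\hat{f}_n}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\ave}{ave}

\title{The limit of the log-concave maximum likelihood estimator in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify the limit of the log-concave maximum likelihood estimator when the dimension grows with the sample size $n$. Suppose that each observation consists of $m$ independent blocks with a common non-degenerate distribution $P_0$, which need only have a finite mean, and that $m^{-1}\log n\to R\in(0,\infty]$. We prove that the marginals of the estimator converge in exponentially weighted total variation norms to products of a single log-concave density. This is the density of the random vector $Y$ of largest entropy subject to $X\sim P_0$, $\E(X|Y)=Y$ and the mutual information constraint $I(X;Y)\le R$. It equals the usual Kullback--Leibler projection of $P_0$ if and only if $R$ is at least a critical rate, which is infinite for correctly specified models but can be finite for misspecified ones. We also find the sample size at which consistency in total variation on $\R^d$ first becomes possible. If $n^{4/d}/d\to0$, then the total variation error tends to one for every sequence of log-concave densities. For Gaussian data the estimator is consistent if and only if $n^{4/d}/d\to\infty$, and we compute the limiting error throughout the transition.
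\end{abstract}

\section{Introduction}

Since \citet{Grenander1956}, shape constraints have offered a way of estimating a density by maximum likelihood without any tuning. For multivariate data the leading example is log-concavity. \citet{CSS2010} showed that a sample $X_1,\ldots,X_n$ in $\R^d$ that does not lie in a hyperplane has a unique log-concave maximum likelihood estimator $\fn$. \citet{CS2010} proved that, for fixed $d$, it converges in exponentially weighted total variation norms to the log-concave density $f^*$ nearest to the truth in Kullback--Leibler divergence, whether or not the model is correct. \citet{DSS2011} extended this projection to all non-degenerate distributions with a finite mean.

Worst-case rates of convergence have since been obtained by \citet{KS2016}, \citet{CDSS2018} and \citet{KDR2019}, and under misspecification by \citet{BS2021}. They deteriorate quickly with $d$, and the estimator is usually recommended only in low dimensions \citep{Samworth2025}. Such bounds do not say what the estimator looks like when $d$ is large, nor how many observations it needs at a particular density such as the Gaussian. One known symptom is that its covariance matrix is always smaller than that of the sample \citep{CSS2010,ChenS2013}. There are also sharp high-dimensional results for its support, which is the convex hull of the data \citep{DFM1992,Pivovarov2007,GG2009,Pafis2023}. We are not aware of any result that identifies the limit of the estimator itself as $d\to\infty$.

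In this paper we give such a result. Let each observation consist of $m$ independent blocks with distribution $P_0$ on $\R^p$, so that $d=mp$, and let $m^{-1}\log n\to R\in(0,\infty]$. Our main result (Theorem~\ref{Thm:Main}) is that the marginal $\hat f_{n,k}$ of $\fn$ on $k$ blocks satisfies
\[
\int e^{a\|y\|}\Bigl|\hat f_{n,k}(y)-\prod_{j=1}^kf_R^*(y_j)\Bigr|\,dy\pto0
\]
for a range of positive $a$. Here $f_R^*$ is the density of $Y$ in the solution of the problem
\begin{equation}\label{Eq:Problem}
\text{maximise } h(Y)\quad\text{subject to}\quad X\sim P_0,\quad \E(X|Y)=Y,\quad I(X;Y)\le R,
\end{equation}
where $h$ is differential entropy and $I$ is mutual information. The case $R=\infty$ returns the limit $f^*$ of \citet{CS2010}. For finite $R$, the constraint is the one from rate--distortion theory, so the estimator converges to the law of a lossy reconstruction of the data. For example, if $P_0=N(0,1)$ then the limit is $N(0,1-e^{-2R})$.

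Consistency of the whole $d$-dimensional density requires more data. Theorem~\ref{Thm:Threshold} shows, with no independence assumption, that the total variation error tends to one at \emph{every} sequence of log-concave densities when $d^{1/2}n^{-2/d}\to\infty$. This is sharp: for Gaussian data with $d^{1/2}n^{-2/d}\to\lambda$, the error converges to $2\Phi(\lambda/\sqrt8)-1$, where $\Phi$ is the standard normal distribution function. The threshold is therefore at about $d^{d/4}$ observations. It is not caused by the support, since the convex hull of exponentially many Gaussian points already carries almost all of the Gaussian mass.

Section~\ref{Sec:Proj} studies problem~(\ref{Eq:Problem}). Section~\ref{Sec:Main} bounds the entropy of the estimator from below and above, and deduces the main result. Section~\ref{Sec:Threshold} treats the threshold for consistency. Some auxiliary results are proved in the Appendix.

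\section{Log-concave projection under an information constraint}\label{Sec:Proj}

We write $\mu$ for Lebesgue measure and $\|\cdot\|$ for the Euclidean norm, and identify distributions with their densities when convenient. Let $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$ and $d_{KL}(f,g)=\int f\log(f/g)$. Let $d_W$ be the $L_1$-Wasserstein distance, and let $d_{BL}\le d_W$ be the bounded Lipschitz distance, which metrises weak convergence. If $Q$ has a finite mean, its entropy is $h(Q)=-\int q\log q\in[-\infty,\infty)$ when it has a density $q$, and $-\infty$ otherwise. We write $Q\preceq P$ if $\int g\,dQ\le\int g\,dP$ for all convex $g$. For distributions with finite means, this holds if and only if there are $X\sim P$ and $Y\sim Q$ with $\E(X|Y)=Y$ \citep{Strassen1965}.

Let $\cP_d$ be the set of distributions on $\R^d$ that have a finite mean and are not supported on a hyperplane. For $P\in\cP_d$, a unique upper semicontinuous log-concave density $f^*$ maximises $\int\log f\,dP$. Denote its distribution by $P^*$ and the maximum by $-h^*(P)$. Then $P^*\preceq P$; moreover, with respect to $d_W$, the set $\cP_d$ is open and $h^*$ is continuous \citep[Theorem~2.2, Remark~2.3 and Theorem~2.15]{DSS2011}. Differentiating the likelihood of $(f^*)^t/\int(f^*)^t$ at $t=1$ gives $h^*(P)=h(P^*)$. Hence, for every $Q\preceq P$,
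\begin{equation}\label{Eq:Dual}
h(Q)\le-\int\log f^*\,dQ\le-\int\log f^*\,dP=h^*(P)=h(P^*).
\end{equation}
Thus $P^*$ maximises entropy among the distributions below $P$ in convex order; cf.\ the duality of \citet{KM2010}. In particular, $h(\fn)$ is minus the maximised average log-likelihood.

We also use the concentration of information discovered by \citet{BM2011}. If $Y$ has a log-concave density $f$ on $\R^d$, then
\begin{equation}\label{Eq:Info}
\log\sup f\le d-h(f)\qquad\text{and}\qquad\Var\log f(Y)\le d;
\end{equation}
see \citet[Theorem~2.3 and Corollary~4.5]{FMW2016}. By Chebyshev's inequality, for Borel $A$ and $t>0$,
\begin{equation}\label{Eq:Small}
\int_Af\le d/t^2+\mu(A)e^{t-h(f)}.
\end{equation}

Now fix $P_0\in\cP_p$ and $R\in(0,\infty]$. Let $\mathcal{C}_R$ be the set of joint distributions of $(X,Y)$ that satisfy the constraints in~(\ref{Eq:Problem}), and let $\cQ_R$ be the set of their $Y$-marginals. Define the \emph{critical rate}
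\[
R_c=\inf\{I(X;Y):X\sim P_0,\ Y\sim P_0^*,\ \E(X|Y)=Y\}.
\]

\begin{prop}\label{Prop:Proj}
\begin{enumerate}
\item[(a)] The set $\cQ_R$ is convex and weakly compact, and $h$ has a unique maximiser $Q_R$ over it. The value $H_R=h(Q_R)$ is finite, and $Q_R$ has a log-concave density $f_R^*$.
\item[(b)] We have $Q_R=P_0^*$ if and only if $R\ge R_c$.
\item[(c)] If $P_0$ has a log-concave density, then $R_c=\infty$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Since $Y=\E(X|Y)$ and $X\sim P_0$, the variables $Y$ are uniformly integrable over $\mathcal{C}_R$. The martingale constraint says that $\E\{(X-Y)b(Y)\}=0$ for all bounded continuous $b$, so it is preserved by mixtures and weak limits. With the $X$-marginal fixed, $I(X;Y)$ is convex and weakly lower semicontinuous in the joint distribution. Thus $\mathcal{C}_R$ and $\cQ_R$ are convex and compact, and $h$ attains its maximum by Lemma~\ref{Lemma:Sanov}(a) in the Appendix.

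If $Q'\preceq Q\in\cQ_R$, we can join the two martingale couplings into a Markov chain $Y',Y,X$, and the data processing inequality gives $Q'\in\cQ_R$. In particular, $Q^*\in\cQ_R$ whenever $Q\in\cQ_R\cap\cP_p$. This intersection is non-empty. Indeed, by martingale convergence there is a finite partition, with $N$ cells say, such that the conditional mean of $X$ given its cell has distribution in $\cP_p$. Let $U$ reveal this cell with probability $\gamma>0$, independently of $X$, and reveal nothing otherwise. Then $I(X;U)\le\gamma\log N$, so the law of $\E(X|U)$ belongs to $\cQ_R\cap\cP_p$ for small $\gamma$.

It follows that $H_R>-\infty$, and the maximiser is unique by the strict concavity of $h$. Finally, $(Q_R)^*\in\cQ_R$ has entropy at least $h(Q_R)$ by~(\ref{Eq:Dual}), so $Q_R=(Q_R)^*$ is log-concave.

(b) By~(\ref{Eq:Dual}), $Q_R=P_0^*$ if and only if $P_0^*\in\cQ_R$. The infimum defining $R_c$ is attained, by compactness and lower semicontinuity.

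(c) Here $P_0^*=P_0$. If $X,Y\sim P_0$ and $\E(X|Y)=Y$, then equality holds in Jensen's inequality for the strictly convex function $(1+\|x\|^2)^{1/2}$. So $X=Y$ almost surely, and $I(X;Y)=\infty$.
\end{proof}

\noindent\textbf{Examples:} (i) Let $P_0=N(0,1)$. If a feasible $Y$ has variance $s$, then $R\ge h(X)-h(X-Y)\ge-\frac12\log(1-s)$ and $h(Y)\le\frac12\log(2\pi es)$. A jointly Gaussian pair attains equality throughout, so $Q_R=N(0,1-e^{-2R})$.

(ii) Let $P_0$ be uniform on $\{-1,1\}$. Every centred $Y$ in $[-1,1]$ has a unique martingale coupling with $X$, and $I(X;Y)=\E\Lambda(Y)$, where $2\Lambda(y)=(1+y)\log(1+y)+(1-y)\log(1-y)$. Hence $P_0^*$ is uniform on $[-1,1]$ and $R_c=\log2-1/2$. For $R<R_c$ we have $f_R^*\propto e^{-\beta\Lambda}$ on $[-1,1]$, where $\beta>0$ solves $\int\Lambda f_R^*=R$. The critical sample size $(2/\sqrt e)^d$ is the volume threshold of \citet{DFM1992}.

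(iii) Let $P_0$ have the Pareto density $\alpha(1+x)^{-\alpha-1}$ on $(0,\infty)$, with $\alpha>1$. Then $X=Z/G$, where $Z\sim\mathrm{Exp}(1)$ and $G\sim\Gamma(\alpha,1)$ are independent. The variable $Y=\E(X|Z)$ is exponential, so it maximises entropy among non-negative variables with its mean. Thus $Y\sim P_0^*$ and $R_c\le h(\log X)-h(\log G)<\infty$.

\section{The high-dimensional limit of the log-concave maximum likelihood estimator}\label{Sec:Main}

Let $P_n$ be the empirical distribution of $X_1,\ldots,X_n$. If $P_n\in\cP_d$, we say that the estimator exists, and $\fn$ is the density of $P_n^*$. Otherwise, let $\fn$ be the standard normal density. Put
\[
\Delta(Q,P)=\sup\Bigl\{\int g\,dQ-\int g\,dP:\ g\text{ convex and 1-Lipschitz}\Bigr\}.
\]
This satisfies the triangle inequality, is at most $d_W(Q,P)$, and vanishes when $Q\preceq P$. Our first lemma, proved in the Appendix, bounds the entropy of the estimator from below. All of the objects in it may depend on $d$.

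\begin{lemma}\label{Lemma:Lower}
Let $X_1,\ldots,X_n$ be independent with distribution $P$ on $\R^d$, where $d\to\infty$. Let $B\ge d$, and let $A\subseteq\{x:\|x\|\le B\}$ satisfy $\alpha=1-P(A)\to0$. Suppose that all eigenvalues of the covariance matrix of $P'=P(\cdot|A)$ are at least $2/B$. Let $(X,U)$, with $X\sim P'$, have density $w$ with respect to the product of its marginals, and let $Q'$ be the law of $\E(X|U)$. If $Q$ has a finite mean and
\[
n\ge B^{20},\qquad\PP\{w(X,U)>nB^{-20}\}=O(B^{-10}),\qquad\Delta(Q,Q')=O(B^{-9}),
\]
then the estimator exists with probability tending to one, and
\[
h(\fn)\ge h(Q)-O_p(\alpha d+1/B).
\]
\end{lemma}

For the rest of this section, $P_0\in\cP_p$ is fixed, $d=mp$, and the observations $X_i=(X_{i1},\ldots,X_{im})$ are independent with distribution $P_0^{\otimes m}$. We let $m\to\infty$ with $m^{-1}\log n\to R\in(0,\infty]$, and place the samples for different $m$ on one probability space in any way. By translation equivariance, we may assume in the proofs that $P_0$ has mean zero.

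For $x,y\in(\R^p)^m$, let $|x|=m^{-1}\sum_j\|x_j\|$. Let $L_x$ be the empirical distribution of the blocks $x_1,\ldots,x_m$, and $L_{x,y}$ that of the pairs $(x_j,y_j)$. Note that $d_W(L_x,L_y)\le|x-y|$. We have $d_W(L_{X_1},P_0)\pto0$, and $|X_1|$ is uniformly integrable in $m$. We can therefore choose $\zeta_m\searrow0$ so slowly that the set $T=\{i:d_W(L_{X_i},P_0)\le\zeta_m\}$ of typical observations satisfies
\begin{equation}\label{Eq:Atypical}
\E\Bigl(\frac1n\sum_{i\notin T}|X_i|\Bigr)=o(\zeta_m^2).
\end{equation}
The next lemma is the source of the information constraint. It applies simultaneously to all averages of typical observations with small weights, that is, to all points of
\[
S_\gamma=\Bigl\{\sum_{i\in T}w_iX_i:\ 0\le w_i\le\gamma,\ \sum_{i\in T}w_i\le1\Bigr\}.
\]

\begin{lemma}\label{Lemma:Averages}
With probability one,
\[
\lim_{\gamma\searrow0}\ \limsup_{m\to\infty}\ \sup_{y\in S_\gamma}d_{BL}(L_y,\cQ_R)=0.
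\]
\end{lemma}
\begin{proof}
Suppose first that $R<\infty$. Let $\mathcal{G}$ be a countable, uniformly dense subset of the continuous, compactly supported functions on $\R^p\times\R^p$. For $g\in\mathcal{G}$, define the bounded continuous function
\[
G(u,v)=g(u,v)-\log\int e^{g(u',v)}\,dP_0(u').
\]
Given a rational $\eta>0$, there is a finite set $Z\subset\R^p$ such that each $G(\cdot,v)$ is uniformly within $\eta$ of $G(\cdot,v')$ for some $v'\in Z$. For fixed $z\in Z^m$, the variable $\exp\sum_jG(X_{ij},z_j)$ has mean one, so
\[
\PP\Bigl(\int G\,dL_{X_i,z}>R+2\eta\Bigr)\le e^{-m(R+2\eta)}.
\]
Fix an integer $l>\eta^{-1}\log\#Z$. For large $m$ we have $n\le e^{m(R+\eta)}$. The probability that, for some $z\in Z^m$, the event above occurs for $l$ or more indices $i$ is then at most $(\#Z)^me^{-lm\eta}$, which is summable in $m$. By the Borel--Cantelli lemma, the following holds with probability one: for every $g$ and $\eta$, and all sufficiently large $m$,
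\begin{equation}\label{Eq:Few}
\#\Bigl\{i:\int G\,dL_{X_i,y}>R+3\eta\Bigr\}\le l\qquad\text{for all }y\in\R^d.
\end{equation}

Fix such an outcome, and suppose that the conclusion fails. Then along a subsequence there are $\gamma_m\to0$ and points $y=\sum_iw_iX_i\in S_{\gamma_m}$ for which $d_{BL}(L_y,\cQ_R)$ is bounded away from zero. Define
\[
\Pi_m=\sum_{i\in T}w_iL_{X_i,y}+\Bigl(1-\sum_{i\in T}w_i\Bigr)P_0\otimes L_y.
\]
Its second marginal is $L_y$, and its first is within $\zeta_m$ of $P_0$ in $d_W$. It satisfies the martingale constraint exactly, because $\sum_iw_iX_{ij}=y_j$ and $P_0$ is centred. Both coordinates are therefore uniformly integrable. Along a further subsequence, $\Pi_m$ converges weakly to a martingale coupling $\Pi$, with marginals $P_0$ and $Q$, say.

Jensen's inequality gives $\int G\,d(P_0\otimes L_y)\le0$. Hence, by~(\ref{Eq:Few}),
\[
\int G\,d\Pi_m\le R+3\eta+l\gamma_m\sup|G|.
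\]
Letting $m\to\infty$ and then $\eta\to0$, and using Jensen's inequality again, we obtain
\[
\int g\,d\Pi-\log\int e^g\,d(P_0\otimes Q)\le\int G\,d\Pi\le R.
\]
The bound on the left-hand side extends from $\mathcal{G}$ to all bounded continuous $g$ by dominated convergence. The Donsker--Varadhan formula \citep[Lemma~6.2.13]{DZ1998} now gives $d_{KL}(\Pi,P_0\otimes Q)\le R$. So $Q\in\cQ_R$, a contradiction. When $R=\infty$, the construction of $\Pi$ alone gives the contradiction.
\end{proof}

Let $D$ be the convex hull of the $2d$ points $\pm me_1,\ldots,\pm me_d$, where $e_1,\ldots,e_d$ is the standard basis, so that $\{|x|\le p^{-1/2}\}\subseteq D\subseteq\{|x|\le1\}$. Define
\[
K_0=\mathrm{conv}\bigl(\{X_i:i\in T\}\cup\zeta_mD\bigr),\qquad K=(1+\zeta_m)K_0.
\]
We will see that $K$ carries almost all of the mass of $\fn$. The upper bound on the entropy will then follow from the next lemma.

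\begin{lemma}\label{Lemma:Volume}
With probability one:
\begin{enumerate}
\item[(a)] $\limsup_m m^{-1}\log\mu(K)\le H_R$;
\item[(b)] for every $\rho>0$, the set $K_\rho=\{y\in K:d_{BL}(L_y,Q_R)\ge\rho\}$ satisfies $\limsup_m m^{-1}\log\mu(K_\rho)<H_R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an outcome for which the conclusion of Lemma~\ref{Lemma:Averages} holds. Let $M=1+\int\|x\|\,dP_0$, so that $|y|\le M$ on $K$ for large $m$. The sets
\[
F_\epsilon=\Bigl\{Q:\int\|x\|\,dQ\le M,\ d_{BL}(Q,\cQ_R)\le\epsilon\Bigr\}
\]
are compact and decrease to $\cQ_R$ as $\epsilon\searrow0$. Given $\epsilon>0$, choose $\gamma\in(0,1)$ such that $d_{BL}(L_y,\cQ_R)\le\epsilon/2$ on $S_\gamma$ for large $m$.

Triangulate the polytope $K_0$ using only its vertices. In a $d$-dimensional simplex, the points with some barycentric coordinate above $\gamma$ make up a proportion at most $(d+1)(1-\gamma)^d$ of the volume. Every other point of $K_0$ is within $|\cdot|$-distance $\zeta_m$ of $S_\gamma$, and dilation by $1+\zeta_m$ moves it by at most $M\zeta_m$. So, for large $m$,
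\begin{equation}\label{Eq:Corners}
\mu(\{y\in K:L_y\notin F_\epsilon\})\le(d+1)(1-\gamma)^d\mu(K).
\end{equation}

(a) By~(\ref{Eq:Corners}), $\mu(K)\le2\mu(\{y:L_y\in F_\epsilon\})$ for large $m$. Lemma~\ref{Lemma:Sanov}(b) then bounds the limit superior by $\max_{F_\epsilon}h$. By upper semicontinuity and compactness, this decreases to $H_R$ as $\epsilon\searrow0$.

(b) Let $F'=\{Q:d_{BL}(Q,Q_R)\ge\rho\}$. In the same way, $\sup_{F_\epsilon\cap F'}h$ decreases to $\sup_{\cQ_R\cap F'}h$, which is less than $H_R$ by Proposition~\ref{Prop:Proj}(a). Fix $\epsilon$ with $\sup_{F_\epsilon\cap F'}h<H_R$. Lemma~\ref{Lemma:Sanov}(b) deals with the part of $K_\rho$ where $L_y\in F_\epsilon$. By~(\ref{Eq:Corners}) and (a), the volume of the remainder has exponential rate at most $H_R+p\log(1-\gamma)<H_R$.
\end{proof}

We can now state the main result. Write $\hat f_{n,k}$ for the marginal density of the first $k$ blocks under $\fn$.

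\begin{thm}\label{Thm:Main}
Let $P_0\in\cP_p$, let $X_1,\ldots,X_n$ be independent with distribution $P_0^{\otimes m}$, and let $m\to\infty$ with $m^{-1}\log n\to R\in(0,\infty]$. Then the estimator exists with probability tending to one, and the following hold.
\begin{enumerate}
\item[(a)] $(mn)^{-1}\sum_{i=1}^n\log\fn(X_i)\pto-H_R$.
\item[(b)] Choose $a_0>0$ and $b_0$ with $f_R^*(x)\le e^{-a_0\|x\|+b_0}$ for all $x$. For every fixed $k$ and $a<a_0$,
\[
\int_{\R^{kp}}e^{a\|y\|}\Bigl|\hat f_{n,k}(y)-\prod_{j=1}^kf_R^*(y_j)\Bigr|\,dy\pto0.
\]
If $f_R^*$ is continuous, the integral may be replaced with a supremum.
\item[(c)] Given the data, one can couple $Y\sim\fn$ and $Y^*\sim Q_R^{\otimes m}$ so that the conditional expectation of $m^{-1}\#\{j:Y_j\ne Y_j^*\}$ tends to zero in probability.
\end{enumerate}
\end{thm}

\noindent\textbf{Remark:} The only condition on $P_0$ is the one needed for its log-concave projection to exist. By affine equivariance, the theorem also describes the estimator for any invertible affine image of $P_0^{\otimes m}$. Together with Proposition~\ref{Prop:Proj}, it shows that the marginals have their classical limit if and only if $R\ge R_c$. For log-concave $P_0$, they are therefore consistent exactly when $R=\infty$. In Examples (ii) and (iii), by contrast, exponentially many observations are enough to reach the classical limit.

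\begin{proof}
We first prove that, for every $\epsilon>0$,
\begin{equation}\label{Eq:EntLower}
\PP\{h(\fn)\ge m(H_R-2\epsilon)\}\to1.
\end{equation}
Take a pair $(X,Y)$ that solves~(\ref{Eq:Problem}). Let $U_0$ label the cell containing $Y$ in a partition of $\R^p$ into $N$ cells of positive probability. Let $U=U_0$ with probability $1-\gamma$, and otherwise let $U$ be an independent uniform label. If the partition is sufficiently fine and $\gamma>0$ is then sufficiently small, the law $\tilde Q$ of $\E(X|U)$ is as close as we wish to $Q_R$ in $d_W$. We may thus assume that $\tilde Q\in\cP_p$ and $h^*(\tilde Q)>H_R-\epsilon$. The kernel $\kappa(u|x)=\PP(U=u|X=x)$ is at least $\gamma/N$, and by convexity $I(X;U)\le(1-\gamma)\min(R,\log N)<R$.

Now apply the same kernel to $P_0$ conditioned on $\{\|x\|\le m\}$, and let $\tilde Q_m$ be the resulting law of the conditional mean. As $m\to\infty$, dominated convergence shows that the mutual information tends to $I(X;U)$ and that $d_W(\tilde Q_m,\tilde Q)\to0$. We use Lemma~\ref{Lemma:Lower} with $B=d^2$ and $A=\{x:\max_j\|x_j\|\le m\}$, letting $\kappa$ act independently on each block. Since $P_0$ has a finite mean, $\alpha\le mP_0(\|x\|>m)\to0$. Since it is not supported on a hyperplane, the eigenvalues of the covariance of $P'$ are bounded away from zero. Further, $\log w$ is a sum of $m$ independent, uniformly bounded terms whose common mean tends to $I(X;U)<R$. By Hoeffding's inequality, $\PP(w>nB^{-20})$ is exponentially small in $m$. Finally, take $Q=(\tilde Q_m^*)^{\otimes m}\preceq\tilde Q_m^{\otimes m}=Q'$. The lemma gives existence, and $h(\fn)\ge mh^*(\tilde Q_m)-o_p(m)$, which proves~(\ref{Eq:EntLower}).

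Next, the function $\psi(y)=\min_{z\in K_0}|y-z|$ is convex and $0\in K_0$. When the estimator exists, $P_n^*\preceq P_n$ and~(\ref{Eq:Atypical}) therefore give
\[
\int\psi\fn\le\frac1n\sum_{i\notin T}|X_i|=o_p(\zeta_m^2).
\]
If $\psi(y)\le p^{-1/2}\zeta_m^2$, then $y\in K_0+\zeta_m^2D\subseteq K$. So $\int_K\fn\pto1$ by Markov's inequality.

Apply~(\ref{Eq:Small}) to $\fn$ with $t=m^{3/4}$. With $A=K$, Lemma~\ref{Lemma:Volume}(a) gives $h(\fn)\le mH_R+o_p(m)$, and together with~(\ref{Eq:EntLower}) this proves (a). With $A=K_\rho$, Lemma~\ref{Lemma:Volume}(b) and~(\ref{Eq:EntLower}) give $\int_{K_\rho}\fn\pto0$ for each $\rho>0$. Consequently,
\begin{equation}\label{Eq:Type}
\int d_{BL}(L_y,Q_R)\fn(y)\,dy\pto0.
\end{equation}

To prove (b), let $J$ range over the ordered $k$-tuples of distinct elements of $\{1,\ldots,m\}$. Let $\hat Q_J$ be the corresponding marginal of $\fn$, and let $\bar Q_k=\ave_J\hat Q_J$ be their average. This is within total variation distance $k^2/m$ of $\int L_y^{\otimes k}\fn(y)\,dy$, so $d_{BL}(\bar Q_k,Q_R^{\otimes k})\pto0$ by~(\ref{Eq:Type}). With probability tending to one, its first moment is at most $kn^{-1}\sum_i|X_i|\le kM$, where $M=1+\int\|x\|\,dP_0$. Lemma~\ref{Lemma:Sanov}(a) therefore yields
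\begin{equation}\label{Eq:Mixture}
h(\bar Q_k)\le kH_R+o_p(1).
\end{equation}
On the other hand, Han's inequality \citep[Theorem~17.6.1]{CT2006} gives $\ave_Jh(\hat Q_J)\ge kh(\fn)/m=kH_R+o_p(1)$. Hence
\[
\ave_Jd_{KL}(\hat Q_J,\bar Q_k)=h(\bar Q_k)-\ave_Jh(\hat Q_J)\pto0.
\]
By Pinsker's inequality and bounded convergence, $\E\ave_Jd_{BL}(\hat Q_J,Q_R^{\otimes k})\to0$. All terms in this average have the same distribution, because the blocks are exchangeable and the estimator is equivariant under permutations. Thus $d_{BL}(\hat f_{n,k},Q_R^{\otimes k})\pto0$.

The density $\hat f_{n,k}$ is log-concave by Pr\'ekopa's theorem, and its limit is bounded by $e^{-a_0\|y\|+kb_0}$. Proposition~2 of \citet{CS2010} states that weak convergence of log-concave densities to such a limit implies convergence in the norms in (b). Applying it along almost surely convergent subsequences proves (b).

Finally, by (a) and~(\ref{Eq:Mixture}), $d_{KL}(\fn,\bar Q_1^{\otimes m})=mh(\bar Q_1)-h(\fn)=o_p(m)$. The inequality of \citet{Marton1986} couples these two distributions so that the expected proportion of unequal blocks is at most $\{d_{KL}(\fn,\bar Q_1^{\otimes m})/(2m)\}^{1/2}$. Since $\E d_{TV}(\bar Q_1,Q_R)\le\E d_{TV}(\hat f_{n,1},Q_R)\to0$ by (b), part (c) follows.
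\end{proof}

\section{The threshold for consistency in total variation}\label{Sec:Threshold}

We now turn to the whole density in the correctly specified model. We use two theorems of Klartag and Lehec, which settled the slicing and thin-shell conjectures. If $X$ has a log-concave density $f$ on $\R^d$ with mean zero and identity covariance, then
\begin{equation}\label{Eq:KL}
\sup f\le C^d\qquad\text{and}\qquad\Var(\|X\|^2)\le Cd
\end{equation}
for a universal constant $C$ \citep{KL2025a,KL2025b}.

\begin{thm}\label{Thm:Threshold}
Let $X_1,\ldots,X_n$ be independent with a log-concave density $f_0$ on $\R^d$, where $d\to\infty$ and $n\ge d+1$. Put $\tau=n^{-2/d}$.
\begin{enumerate}
\item[(a)] If $d^{1/2}\tau\to\infty$, then $d_{TV}(\fn,f_0)\pto1$, whatever the sequence of densities $f_0$.
\item[(b)] If $f_0=N_d(\xi,\Sigma)$ and $n\ge2^d$, then
\[
d_{KL}\bigl(\fn,N_d(\xi,(1-\tau)\Sigma)\bigr)=O_p(\tau\log d+1/d).
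\]
\item[(c)] If $f_0=N_d(\xi,\Sigma)$ and $d^{1/2}\tau\to\lambda\in[0,\infty]$, then
\[
d_{TV}(\fn,f_0)\pto2\Phi(\lambda/\sqrt8)-1.
\]
\end{enumerate}
\end{thm}

\noindent\textbf{Remark:} By (b), once $\tau\log d\to0$ the error for Gaussian data is asymptotically just a shrinkage of the covariance by the factor $1-n^{-2/d}$. By (a) and (c), the estimator cannot be consistent at any sequence of log-concave densities with $n^{4/d}/d\to0$, while $n^{4/d}/d\to\infty$ suffices for Gaussians. We do not determine the threshold for other densities, and it can be larger. For the uniform density on a ball, $d^{(1/2+o(1))d}$ points are needed for the convex hull to fill most of the volume \citep{BKT2021}.

\begin{proof}
By affine equivariance, assume that $f_0$ has mean zero and identity covariance. Define
\[
\sigma=\frac1{nd}\sum_{i=1}^n\|X_i\|^2,\qquad s=\frac1d\int\|y\|^2\fn(y)\,dy,\qquad\mathcal{E}=\frac{e^{2h(\fn)/d}}{2\pi e}.
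\]
Then $s\le\sigma$, and $\sigma=1+O_p\{(nd)^{-1/2}\}$ by~(\ref{Eq:KL}). Conditionally on the data, take $X\sim P_n$ and $Y\sim\fn$ with $\E(X|Y)=Y$. Since $X$ takes $n$ values,
\[
h(Y)=I(X;Y)+h(Y|X)\le\log n+h(Y-sX/\sigma).
\]
As $\E X^\top Y=ds$, we have $\E\|Y-sX/\sigma\|^2=ds(1-s/\sigma)$. The Gaussian maximises entropy for a given second moment, so
\begin{equation}\label{Eq:Key}
\tau\mathcal{E}\le s(1-s/\sigma)\le\sigma-s.
\end{equation}

(a) Fix $\epsilon\in(0,1)$ and work on the event that $d_{TV}(\fn,f_0)\le1-\epsilon$. Any set with probability at least $1-\epsilon/4$ under one of the two densities then has probability at least $3\epsilon/4$ under the other. Below, $c$, $C$ and $C_1$ are positive constants that depend only on $\epsilon$.

Let $t=2(d/\epsilon)^{1/2}$ and $A=\{\log\fn\ge-h(\fn)-t\}$. Then $\mu(A)\le e^{h(\fn)+t}$, and $\int_A\fn\ge1-\epsilon/4$ by~(\ref{Eq:Info}). Applying~(\ref{Eq:Small}) to $f_0$ gives
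\[
3\epsilon/4\le\epsilon/4+e^{h(\fn)-h(f_0)+2t}.
\]
Since $h(f_0)\ge-\log\sup f_0\ge-Cd$, we obtain $\mathcal{E}\ge c$. So $\sigma-s\ge c\tau$ by~(\ref{Eq:Key}).

For each unit vector $\theta$, Chebyshev's inequality under $f_0$ shows that $|\theta^\top Y|\le2\epsilon^{-1/2}$ with probability at least $3\epsilon/4$. A univariate log-concave density is bounded by the reciprocal of its standard deviation \citep[Lemma~5.5]{LV2007}. Hence $\Var(\theta^\top Y)\le C_1$, and by Chebyshev's inequality again, the mean $\bar y$ of $Y$ satisfies $\|\bar y\|\le C$. Let $G$ be an independent centred Gaussian vector such that the log-concave vector $Y-\bar y+G$ has covariance $C_1I_d$. Conditioning on $Y$ and using~(\ref{Eq:KL}),
\[
\Var(\|Y-\bar y\|^2)\le\Var(\|Y-\bar y+G\|^2)\le Cd.
\]
Since also $\Var(\bar y^\top Y)\le C$, we have $\Var(\|Y\|^2)\le Cd$.

It follows that the shells $\{x:|\|x\|^2-ds|\le Cd^{1/2}\}$ and $\{x:|\|x\|^2-d|\le Cd^{1/2}\}$ have probability at least $1-\epsilon/4$ under $\fn$ and $f_0$ respectively. They must intersect, so $|1-s|\le Cd^{-1/2}$. On our event, therefore, $c\tau\le|\sigma-1|+Cd^{-1/2}$. The probability of this inequality tends to zero.

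(b) We apply Lemma~\ref{Lemma:Lower} with $B=d$ and $A=\{\|x\|\le d\}$. Both $\alpha$ and $d_W(P',f_0)$ are exponentially small in $d$, and the covariance condition holds for large $d$. Write $X\sim P'$ as $X=\rho\theta$, where $\rho=\|X\|$ and $\theta$ is independent and uniform on the unit sphere. Divide $[0,d]$ into $d^{10}$ intervals that are equally likely to contain $\rho$, and let $\ell$ label the one that does. Then $\E|\rho-\E(\rho|\ell)|\le d^{-9}$.

For large $d$, define $t\in(0,1)$ by
\[
1-t^2=(2d^{31}/n)^{2/d}=\tau\{1+O(d^{-1}\log d)\}.
\]
Given $X$, let $\omega$ be uniform on the spherical cap $\{\omega:\omega^\top\theta\ge t\}$, and set $U=(\ell,\omega)$. The cap projects onto a $(d-1)$-dimensional ball of radius $(1-t^2)^{1/2}$, and the area of the sphere is at most $2d$ times the volume of the $(d-1)$-dimensional unit ball. The cap thus occupies a proportion at least $(1-t^2)^{d/2}/(2d)=d^{30}/n$ of the sphere. Hence $w\le d^{10}\cdot nd^{-30}=nB^{-20}$.

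By symmetry, $\E(X|U)=t'\E(\rho|\ell)\omega$, where $t'=\E(\omega^\top\theta)\in[t,1]$. Since $\rho\omega\sim P'$, the law of $\E(X|U)$ is within $O(d^{-9})$ of $Q=N_d(0,t'^2I_d)$ in $d_W$. With $r_d=\tau\log d+1/d$, the lemma now gives
\begin{equation}\label{Eq:GaussLower}
h(\fn)\ge\frac d2\log\{2\pi e(1-\tau)\}-O_p(r_d).
\end{equation}
Thus $\mathcal{E}\ge1-\tau-O_p(r_d/d)$. Also $\sigma=1+O_p(r_d/d)$, so by~(\ref{Eq:Key}) the ratio $u=s/\sigma$ satisfies
\[
u(1-u)\ge\tau(1-\tau)-O_p(r_d/d).
\]
We have $1-\tau\ge3/4$, and $u(1-u)$ has derivative at most $-1/2$ on $[3/4,1]$. Therefore $u$, and hence $s$, is at most $1-\tau+O_p(r_d/d)$. Combining this with~(\ref{Eq:GaussLower}),
\[
d_{KL}\bigl(\fn,N_d(0,(1-\tau)I_d)\bigr)=\frac d2\log\{2\pi(1-\tau)\}+\frac{ds}{2(1-\tau)}-h(\fn)=O_p(r_d).
\]

(c) The case $\lambda=\infty$ is covered by (a). Otherwise $r_d\to0$, so by (b) and Pinsker's inequality we may replace $\fn$ with the $N_d(0,(1-\tau)I_d)$ density. This exceeds $f_0$ exactly when
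\[
\|x\|^2<-d\tau^{-1}(1-\tau)\log(1-\tau)=d\{1-\tau/2+O(\tau^2)\}.
\]
By the central limit theorem, the probabilities of this set under the two Gaussian distributions tend to $\Phi(\lambda/\sqrt8)$ and $\Phi(-\lambda/\sqrt8)$.
\end{proof}

\section{Appendix}

The first lemma collects two standard facts. For fixed $p$ and $M$, let $\mathcal{M}$ be the weakly compact set of distributions $Q$ on $\R^p$ with $\int\|x\|\,dQ\le M$.

\begin{lemma}\label{Lemma:Sanov}
(a) The entropy $h$ is weakly upper semicontinuous on $\mathcal{M}$.

(b) For every closed $F\subseteq\mathcal{M}$,
\[
\limsup_{m\to\infty}m^{-1}\log\mu(\{y\in(\R^p)^m:L_y\in F\})\le\sup_Fh.
\]
\end{lemma}
\begin{proof}
Let $\psi(x)=\|x\|^{1/2}+b$, with $b$ chosen so that $\nu=e^{-\psi}$ is a density. Then $h(Q)=\int\psi\,dQ-d_{KL}(Q,\nu)$. The first term is continuous on $\mathcal{M}$ by uniform integrability, and the divergence is lower semicontinuous. This proves (a).

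For (b), write $F$ as a finite union of closed sets $F'$, on each of which $\int\psi\,dQ$ varies by at most $\epsilon$. We have
\[
\mu(\{y:L_y\in F'\})\le\exp\Bigl(m\sup_{Q\in F'}\int\psi\,dQ\Bigr)\nu^{\otimes m}(\{y:L_y\in F'\}).
\]
By Sanov's theorem \citep[Theorem~6.2.10]{DZ1998}, the last factor has exponential rate at most $-\inf_{F'}d_{KL}(\cdot,\nu)$. The product therefore has rate at most $\sup_{F'}h+\epsilon$, and $\epsilon$ is arbitrary.
\end{proof}

The next lemma is a stable form of~(\ref{Eq:Dual}). Its proof uses the Lipschitz approximation of \citet{DSS2011} and \citet[Lemma~10]{BS2021}. What matters here is that the constants are polynomial in the dimension.

\begin{lemma}\label{Lemma:Stable}
Let $B\ge d$. Suppose that $P$ is supported on $\{x\in\R^d:\|x\|\le B\}$ and that all eigenvalues of its covariance matrix are at least $1/B$. Then, for every $Q$ with a finite mean,
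\[
h(Q)\le h^*(P)+1/B+288B^8\Delta(Q,P).
\]
\end{lemma}
\begin{proof}
Let $f^*$ be the density of $P^*$ and put $v=\log\max f^*-\log f^*$. This is convex and lower semicontinuous with minimum zero, and $\int v\,dP\le d$ by~(\ref{Eq:Info}). Set $r=1/(8B^2)$ and $t_0=32B^4$.

For $X\sim P$ and a unit vector $\theta$, the variable $Z=\theta^\top(X-\E X)$ satisfies $|Z|\le2B$ and $\E Z^2\ge1/B$. Thus
\[
1/(4B^2)\le\E|Z|/2=\E\max(Z,0)\le r+2B\,\PP(Z>r),
\]
so $\PP(Z>r)\ge1/(16B^3)$. But $P(v>t_0)\le1/(32B^3)$ by Markov's inequality. By the separating hyperplane theorem, $\{v\le t_0\}$ contains the ball of radius $r$ about $\E X$. Contracting towards a minimiser of $v$ shows that $\{v\le t\}$ contains a ball of radius $rt/(t+t_0)$ for every $t>0$. It also shows that $V(t)=\mu(\{v\le t\})$ satisfies $V(ct)\le c^dV(t)$ for $c\ge1$.

Let $\epsilon=1/(36B^5)$ and $L=d/(\epsilon r)\le288B^8$. The function $v_L(y)=\min_z\{v(z)+L\|y-z\|\}$ is convex, $L$-Lipschitz and at most $v$. Each point of $\{v_L\le t\}$ is within distance $t/L$ of $\{v\le t\}$, so
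\[
\mu(\{v_L\le t\})\le\Bigl(1+\frac{t+t_0}{Lr}\Bigr)^dV(t)\le e^{\epsilon(t+t_0)}V(t).
\]
Hence
\[
\int e^{-v_L}\le e^{\epsilon t_0}\int_0^\infty e^{-(1-\epsilon)t}V(t)\,dt\le\frac{e^{\epsilon t_0}}{(1-\epsilon)^{d+1}}\int e^{-v}\le e^{1/B}\int e^{-v}.
\]
Since the Kullback--Leibler divergence is non-negative,
\[
h(Q)\le\int v_L\,dQ+\log\int e^{-v_L}\le\int v\,dP+L\Delta(Q,P)+\log\int e^{-v}+1/B.
\]
The result follows because $\int v\,dP+\log\int e^{-v}=h^*(P)$.
\end{proof}

It remains to prove Lemma~\ref{Lemma:Lower}. The argument adapts the soft covering method of information theory \citep{Wyner1975,HV1993} to the convex order. The weights are truncated as in \citet{CD2018}.

\begin{proof}[Proof of Lemma~\ref{Lemma:Lower}]
The proportion $\hat\alpha$ of observations outside $A$ is $O_p(\alpha)$. Condition on which observations lie in $A$, and assume that there are at least $n/2$ of them. They are independent with distribution $P'$; let $P_n'$ be their empirical distribution. Its covariance matrix differs from that of $P'$ by $O_p(B^2n^{-1/2})=o_p(1/B)$ in Frobenius norm. So, with probability tending to one, $P_n'$ satisfies the conditions of Lemma~\ref{Lemma:Stable}, and in particular $P_n\in\cP_d$.

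Let $\nu$ be the law of $U$ and let $y(u)=\E(X|U=u)$. Let $g$ be convex and 1-Lipschitz, with $g(0)=0$ without loss of generality, and let $g'$ be a measurable choice of subgradient. Multiply the inequality
\[
g(x)\ge g(y(u))+g'(y(u))^\top\{x-y(u)\}
\]
by $w(x,u)$ and integrate with respect to $P_n'\otimes\nu$. Almost surely, $\int w(x,u)\,d\nu(u)=1$ at every retained observation $x$. Since $|g(y(u))|\le B$ and $\|g'\|\le1$, we obtain
\[
\Delta(Q',P_n')\le\int\biggl\{B\Bigl|\int w(x,u)\,dP_n'(x)-1\Bigr|+\Bigl\|\int w(x,u)\{x-y(u)\}\,dP_n'(x)\Bigr\|\biggr\}\,d\nu(u).
\]
Both terms vanish if $P_n'$ is replaced with $P'$. Each therefore has the form $\|\int w(x,u)b(x,u)\,d(P_n'-P')(x)\|$, with $\|b\|\le2B$. Split $w$ according to whether it exceeds $W=nB^{-20}$, and use a variance bound for the smaller part. The expectation of such a term is then at most
\[
2B\Bigl\{(2W/n)^{1/2}+2\int_{\{x:w(x,u)>W\}}w(x,u)\,dP'(x)\Bigr\}.
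\]
Integrating over $u$ gives $\Delta(Q',P_n')=O_p(B^{-9})$, and so $\Delta(Q,P_n')=O_p(B^{-9})$. By Lemma~\ref{Lemma:Stable}, $h^*(P_n')\ge h(Q)-O_p(1/B)$.

Finally, we restore the discarded observations. By~(\ref{Eq:Info}),
\[
-h(\fn)=\int\log\fn\,dP_n\le-(1-\hat\alpha)h^*(P_n')+\hat\alpha\{d-h(\fn)\}.
\]
Thus $h(\fn)\ge h^*(P_n')-\hat\alpha d/(1-\hat\alpha)$, as required.
\end{proof}

\end{document}
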